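# Minimum non-anticipativity constraint sets under restricted observation: a complexity dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract** In multistage stochastic programs with endogenous observation of uncertainty, non-anticipativity is imposed on pairs of scenarios. Boland, Dumitrescu, Froyland and Kalinowski showed that, when any set of uncertain parameters may be observed, the minimal sufficient sets of pairs are the bases of a matroid. We allow an arbitrary scenario-independent family of observable sets, such as arises from budgets or precedence relations. We characterize the sufficient sets and introduce the *width* of the family. The matroid property holds for all instances exactly when the width is at most one, and matroid parity yields minimum sets in polynomial time when it is at most two. For arbitrary differentiator sets we classify every fixed family: the minimum cardinality problem is polynomial if an explicit saturation of the family has width at most two, and APX-hard otherwise. For the usual differentiator sets, defined by equality of realizations, we classify the minimum cost problem for every family, and the minimum cardinality problem for every family that is closed under subsets and contains all singletons.

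**Keywords** Stochastic programming · Endogenous uncertainty · Non-anticipativity · Matroid parity

## 1 Introduction

In a multistage stochastic program, decisions may depend only on what has been observed so far. When the decisions themselves determine which parameters are observed, this requirement is usually expressed by a conditional non-anticipativity constraint (NAC) for each pair of scenarios and each stage. These constraints can dominate the size of the model, and removing redundant ones has been important in applications such as process network planning [8,9] and clinical trial planning [6].

The first reductions used the structure of an application or of a cross product scenario set [6,8,9]. Boland et al. [3] treated arbitrary scenario sets and arbitrary differentiator sets. They characterized the sufficient sets of pairs as *generators*, and proved that minimal generators are the bases of a matroid, so that a greedy algorithm finds one of minimum cardinality. Hooshmand and MirHassani [12] also gave methods for arbitrary scenario sets, and Apap and Grossmann [2] combined endogenous and exogenous uncertainty.

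The necessity of generators in [3] relies on every set of parameters being observable. Many models do not allow this. A budget limits the number of wells drilled, and one trial must precede another. In the Hangman example of [3], only one letter is revealed per stage. Under such restrictions generators remain sufficient, but they can be larger than necessary by a factor proportional to the number of scenarios.

The closest work on restricted observation is that of Christian et al. [5]. They consider a family of permissible event sets, give a connectivity criterion for sufficiency, and state that a greedy algorithm attains the minimum. The family in their illustrative example is closed under union, but their theorem has no such hypothesis. Our Corollary 1 shows that some hypothesis is needed unless P = NP.

The connectivity criterion leads to a special case of subset interconnection design [4,7], which asks for a smallest graph in which given vertex sets induce connected subgraphs. Harvey et al. [11] showed that problem to be APX-hard by a reduction from vertex cover, and related it to finding a set that spans several matroids. Their vertex sets are arbitrary. Ours are generated by a fixed observation rule, and we ask which rules are tractable.

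Our main contribution is to extend the efficient solvability proved in [3] to restricted observation, as far as it can be extended.

- We characterize the sufficient sets for every scenario-independent restriction (Theorem 1). The matroid theorem holds precisely for families of width at most one, which include the unrestricted family (Theorem 2).
- At width two the matroid property fails, but minimum sets can still be found in polynomial time (Theorem 3).
- For arbitrary differentiator sets, which is the setting of [3], we determine the complexity of the minimum cardinality problem for every fixed family (Theorem 4).
- For differentiator sets defined by equality of realizations, we do the same for the minimum cost problem (Theorem 5). For the cardinality problem we give an explicit list of the tractable families among those that are closed under subsets and contain all singletons (Theorem 6).

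## 2 A model with restricted observation

Let $\mathcal I$ be a set of $\mu$ sources of uncertainty, $\mathcal S$ a set of $n$ scenarios, and $\mathcal T$ the set of unordered pairs of distinct scenarios. Each pair $e$ has a nonempty *differentiator set* $\mathcal D(e)\subseteq\mathcal I$, consisting of the sources whose observation distinguishes its two scenarios. We work with the *agreement set* $A(e)=\mathcal I\setminus\mathcal D(e)$, which is a proper subset of $\mathcal I$. We call $(\mathcal S,\mathcal D)$ an *instance*.

An instance is *standard* if the scenarios are distinct vectors $\theta^s=(\theta^s_i)_{i\in\mathcal I}$ and $\mathcal D(r,s)=\{i:\theta^r_i\ne\theta^s_i\}$. As in [3], other instances are allowed, because realizations that are close together may be indistinguishable. In fact every $\mathcal D$ arises from such a tolerance rule if realizations are vectors. Give $\theta_i$ one entry for each pair $\{r,s\}$ with $i\in\mathcal D(r,s)$, equal to 0 at $r$, 2 at $s$ and 1 elsewhere, and distinguish two realizations when some entry differs by more than 1.

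A *schedule* is a sequence $\emptyset=B_1\subseteq\dots\subseteq B_T\subseteq\mathcal I$, where $B_t$ is the set of sources observed by stage $t$. We are given a nonempty set $\mathcal B$ of admissible schedules, the same for all scenarios. The *observable sets* at stage $t$ form the family
$$\mathcal O_t=\{B_t:(B_1,\dots,B_T)\in\mathcal B\}.$$
Every nonempty family of subsets of $\mathcal I$ occurs as $\mathcal O_2$ for some $\mathcal B$.

A *solution* assigns to each scenario $s$ an admissible schedule $(B^s_t)$ and real decision vectors $\phi^s_t$. The NAC for the ordered pair $(r,s)$ at stage $t$ is
$$B^r_t\subseteq A(r,s)\quad\Longrightarrow\quad \phi^r_t=\phi^s_t\ \text{ and, if } t<T,\ B^r_{t+1}=B^s_{t+1}.\tag{1}$$

Given $F_1,\dots,F_T\subseteq\mathcal T$, the *reduced system* imposes (1) at stage $t$ for one arbitrarily chosen ordering of each pair in $F_t$. We call $(F_t)$ *sufficient* if every solution of the reduced system satisfies (1) for all ordered pairs and all stages. As in [3], this notion takes no account of other constraints on $\phi$.

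## 3 Necessary and sufficient sets of pairs

We regard pairs as edges on the vertex set $\mathcal S$. An edge set *spans* an edge if it contains a path between the ends of that edge. For $O\subseteq\mathcal I$ let
$$E_O=\{e\in\mathcal T:O\subseteq A(e)\}$$
be the set of pairs that remain indistinguishable after $O$ is observed. Throughout, $\mathcal O$ is a nonempty family of subsets of $\mathcal I$.

### 3.1 Generators for a family

**Definition 1** A set $F\subseteq\mathcal T$ is an *$\mathcal O$-generator* if, for every $O\in\mathcal O$, the set $F\cap E_O$ spans every edge of $E_O$. The minimum cardinality of an $\mathcal O$-generator is denoted by $\gamma(\mathcal O)$.

For $\mathcal O=2^{\mathcal I}$ it is enough to test each edge $e$ with $O=A(e)$, and we recover the generators of [3]. The next theorem extends [3, Theorem 1]. For standard instances its condition is the connectivity criterion of [5, Lemma 2].

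**Theorem 1** *The sequence $(F_t)$ is sufficient if and only if $F_t$ is an $\mathcal O_t$-generator for every $t$.*

*Proof* Suppose that $O\in\mathcal O_t$ and that $F_t\cap E_O$ does not span $\{r,s\}\in E_O$. Give all scenarios the same admissible schedule, with $B_t=O$. Set the entries of $\phi^v_t$ to 1 for every $v$ in the component of $r$ in $(\mathcal S,F_t\cap E_O)$, and set all other decisions to 0. At stage $t$ the premise of (1) holds exactly for the pairs in $E_O$. Hence the reduced system is satisfied, while (1) fails for $(r,s)$.

Conversely, let each $F_t$ be an $\mathcal O_t$-generator and take a solution of the reduced system. Assume inductively that (1) holds for all ordered pairs at stages before $t$. Then
$$B^r_t\subseteq A(r,s)\ \Longrightarrow\ B^s_t=B^r_t\qquad\text{for all } r\neq s.\tag{2}$$
For $t=1$ both sets are empty. For $t>1$ this follows from $B^r_{t-1}\subseteq B^r_t$ and (1) at stage $t-1$.

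Now suppose $O:=B^r_t\subseteq A(r,s)$, and take an $r$-$s$-path in $F_t\cap E_O$. Applying (2) along the path shows that $B^v_t=O$ at each of its vertices. The premise of (1) therefore holds for both orderings of each of its edges. The resulting equalities combine to give (1) for $(r,s)$. □

Thus the number of pairs can be minimized separately at each stage. If one set is to be used at all stages, it must be a generator for $\bigcup_t\mathcal O_t$. In both cases we face the problem $\mathrm{MinGen}(\mathcal O)$: given an instance, find an $\mathcal O$-generator of minimum cardinality.

**Example** Exactly one of $n$ components is faulty, so $\mathcal S=\mathcal I=\{1,\dots,n\}$ and $\mathcal D(r,s)=\{r,s\}$. Since $E_{A(e)}=\{e\}$, the only generator in the sense of [3] consists of all $\binom n2$ pairs. Now suppose that at most $k$ components can be inspected, where $1\le k\le n-2$. As $E_O$ is the complete graph on $\mathcal S\setminus O$, a set $F$ is an $\mathcal O$-generator exactly when $(\mathcal S,F)$ is $(k+1)$-connected. Such a graph needs $\lceil (k+1)n/2\rceil$ edges, and this number is attained [10].

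### 3.2 Width and a rank function

**Definition 2** For $A\subseteq\mathcal I$, let $\mathcal M(A)$ be the set of inclusion-maximal elements of $\{O\in\mathcal O:O\subseteq A\}$. The *width* of $\mathcal O$ is
$$\omega(\mathcal O)=\max_{A\subsetneq\mathcal I}|\mathcal M(A)|.$$

For $O\in\mathcal O$ put $L_O=\{e:O\in\mathcal M(A(e))\}\subseteq E_O$. Let $G_O$ be the multigraph with edge set $L_O$ obtained from $(\mathcal S,E_O)$ by contracting $E_O\setminus L_O$. Let $G$ be the disjoint union of the graphs $G_O$ with $L_O\neq\emptyset$.

Each pair $e$ has $|\mathcal M(A(e))|\le\omega(\mathcal O)$ *copies* in $G$. For $F\subseteq\mathcal T$, let $\rho(F)$ be the rank, in the graphic matroid of $G$, of the set of all copies of pairs in $F$. The function $\rho$ is monotone and submodular.

**Lemma 1** *A set $F$ is an $\mathcal O$-generator if and only if $\rho(F)=\rho(\mathcal T)$.*

*Proof* The equation says that, for each $O\in\mathcal O$, the set $(F\cap L_O)\cup(E_O\setminus L_O)$ spans every edge of $E_O$. Every $\mathcal O$-generator has this property.

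For the converse we use downward induction on $|O|$. An edge of $E_O\setminus L_O$ lies in $E_P$ for some $P\in\mathcal O$ with $P\supsetneq O$. By induction it is spanned by $F\cap E_P\subseteq F\cap E_O$. So $F\cap E_O$ spans every edge of $(F\cap L_O)\cup(E_O\setminus L_O)$, and hence every edge of $E_O$. □

## 4 Minimum generators for families of width at most two

### 4.1 The matroid property characterizes width at most one

**Theorem 2** *The following are equivalent.*

1. *$\omega(\mathcal O)\le1$.*
2. *$\mathcal O\cup\{\mathcal I\}$ is closed under union.*
3. *For every instance, the minimal $\mathcal O$-generators are the bases of a graphic matroid on $\mathcal T$.*
4. *For every standard instance, all minimal $\mathcal O$-generators have the same cardinality.*

*Proof* Assume 1, and let $O,P\in\mathcal O$ with $O\cup P\ne\mathcal I$. The unique element of $\mathcal M(O\cup P)$ contains both $O$ and $P$, so it equals $O\cup P$. This gives 2. Assume 2. If $A\subsetneq\mathcal I$ contains members of $\mathcal O$, their union is the only element of $\mathcal M(A)$. This gives 1.

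Under 1, each pair has at most one copy in $G$. Then $\rho$ is the rank function of a graphic matroid, in which pairs with no copy are loops. Lemma 1 gives 3, and 3 implies 4.

Finally, suppose $A\subsetneq\mathcal I$ and $\mathcal M(A)=\{O_1,\dots,O_m\}$ with $m\ge2$. Define scenarios $u,v,a_1,\dots,a_m$ as follows. The vector $\theta^u$ is zero, $\theta^v$ is 0 on $A$ and 1 elsewhere, and $\theta^{a_j}$ is 0 on $O_j$ and $j+1$ elsewhere. Then
$$A(u,v)=A,\qquad A(u,a_j)=A(v,a_j)=O_j,\qquad A(a_j,a_k)=O_j\cap O_k.$$
The star centred at $u$ is an $\mathcal O$-generator with $m+1$ edges. The $2m$ edges $ua_j,va_j$ also form an $\mathcal O$-generator, because every member contained in $A$ lies in some $O_j$. This second generator is minimal, since $E_{O_j}$ is the triangle on $u,v,a_j$. As $2m>m+1$, statement 4 fails. □

Taking $\mathcal O=2^{\mathcal I}$ gives the matroid theorem of [3]. Precedence constraints alone also give a family closed under union.

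### 4.2 Matroid parity solves width two

Width at most two holds, for example, for the union of two families that are each closed under union. This models a choice between two exploration programs, each with its own precedence constraints.

We use two published algorithms. Consider a matrix over $GF(2)$ whose columns are partitioned into pairs, called *lines*.

- A largest set of lines whose columns are linearly independent can be found in polynomial time [14].
- If the lines have rational weights, a minimum weight set of lines whose columns form a basis of the column space can be found in polynomial time, when one exists [13].

Both results apply to graphic matroids, which are binary. The formula below is Lovász's form of Gallai's identity [15, Chapter 11]. The doubling argument for costs imitates the classical reduction of edge cover to perfect matching [16].

**Theorem 3** *Let $\omega(\mathcal O)\le2$. Then*
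$$\gamma(\mathcal O)=\rho(\mathcal T)-\nu,\qquad\text{where }\ \nu=\max\{|M|:M\subseteq\mathcal T,\ \rho(M)=2|M|\}.$$
*Given the instance and the lists $\mathcal M(A(e))$ for $e\in\mathcal T$, a minimum cardinality $\mathcal O$-generator can be found in time polynomial in $n$ and $\mu$. For nonnegative rational costs $c_e$ on the pairs, a minimum cost $\mathcal O$-generator can also be found in polynomial time.*

*Proof* At most $2|\mathcal T|$ sets occur in the lists, so $G$ can be built in polynomial time, however large $\mathcal O$ is.

Add the pairs of a generator $F$ one at a time, and let $M$ consist of those that raise $\rho$ by two. Submodularity gives $\rho(M)=2|M|$. Therefore $\rho(\mathcal T)\le|F|+|M|\le|F|+\nu$.

A set $M$ attaining $\nu$ can be found by [14], with the two copies of a pair as a line. Starting from $M$, add pairs that raise $\rho$ until $\rho(\mathcal T)$ is reached. By Lemma 1 the result is a generator. Its size is at most $\nu+(\rho(\mathcal T)-2\nu)$, which proves the formula and the first algorithmic claim.

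For costs, take the disjoint union of $G$ and a duplicate $G'$, and write $g'$ for the duplicate of an edge $g$. For each pair $e$ with two copies $g,h$, create lines $\{g,h\}$ and $\{g',h'\}$, each of weight $c_e$. For every copy $g$ of any pair $e$, create a line $\{g,g'\}$ of weight $2c_e$. Use parallel edges to make the lines disjoint.

If $F$ is a generator, the copies of its pairs contain a basis of $G$. This basis and its duplicate split into lines of total weight at most $2c(F)$. Conversely, a basis of $G\cup G'$ made of lines of total weight $\lambda$ yields two generators: the pairs with a copy used in $G$, and the pairs with a copy used in $G'$. Their costs sum to at most $\lambda$. Applying [13] and taking the cheaper of the two gives an optimal generator. □

## 5 Saturation determines the complexity

From now on $\mathcal I$ and $\mathcal O$ are fixed, and only the instance is input. We call a problem *APX-hard* if, for some $\varepsilon>0$, it is NP-hard to find a solution within a factor $1+\varepsilon$ of the optimum. The constant may depend on $\mathcal O$.

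### 5.1 Saturating a family

Large width does not by itself imply hardness, because some sets can be added to $\mathcal O$ without changing the optimum.

**Definition 3** A *successor* of $O\in\mathcal O$ is an inclusion-minimal set among the sets $O\cup P$ with $P\in\mathcal O$ and $P\not\subseteq O$. The *saturation* $\mathcal O^*$ is obtained by repeating the following step for as long as possible: if a member has exactly one successor, and that successor is not a member, add it.

Every added set is a union of original members, so adding it does not change the successors of any existing member. Hence $\mathcal O^*$ does not depend on the order of the steps.

For example, let $\mathcal I=\{1,2,3,4\}$. The family $\{\{1,2\},\{1,3\},\{2,3\}\}$ has width three. Saturation adds $\{1,2,3\}$ and reduces the width to one. The family $\{\{1\},\{2\},\{3\}\}$ also has width three, and it is already saturated.

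**Lemma 2** *Every $\mathcal O$-generator can be converted in polynomial time into an $\mathcal O^*$-generator of the same cardinality. In particular, $\gamma(\mathcal O^*)=\gamma(\mathcal O)$ for every instance.*

*Proof* It suffices to consider one step, in which the unique successor $C$ of $O$ is added. Let $F$ be an $\mathcal O$-generator, and suppose that $F\cap E_C$ does not span some $e\in E_C$. Since $E_C\subseteq E_O$, the ends of $e$ are joined by a path in $F\cap E_O$. This path has an edge $f\notin E_C$.

Every $P\in\mathcal O$ with $f\in E_P$ is contained in $O$, since otherwise $C\subseteq O\cup P\subseteq A(f)$. Put $F'=(F\setminus\{f\})\cup\{e\}$. The path and $e$ form a cycle in $E_O$, so $f$ is spanned by $F'\cap E_O\subseteq F'\cap E_P$ for each such $P$. Thus $F'$ is an $\mathcal O$-generator with one more edge in $E_C$. After at most $|F|$ exchanges we have a generator for $\mathcal O\cup\{C\}$. □

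We can now state the main result.

**Theorem 4** *Fix $\mathcal I$ and $\mathcal O$, and allow arbitrary differentiator sets. If $\omega(\mathcal O^*)\le2$, then $\mathrm{MinGen}(\mathcal O)$ is solvable in polynomial time. Otherwise it is APX-hard.*

The first assertion follows from Lemma 2 and Theorem 3. For the second we use a construction that will also serve in Section 6.

### 5.2 A construction from vertex cover

Minimum vertex cover is APX-hard on graphs of maximum degree three [1]. Let $\Gamma_0$ be such a graph with $q\ge1$ edges. We may assume that it is simple and connected. Writing $\tau$ for the vertex cover number, we have $q\le3\tau(\Gamma_0)$.

Replace each edge of $\Gamma_0$ by a path of five edges, and call the result $\Gamma$. It has at most $6q$ vertices. A vertex cover needs two inner vertices of each such path if it contains an end of the path, and three otherwise. Hence $\tau(\Gamma)=\tau(\Gamma_0)+2q$, and any vertex cover of $\Gamma$ yields one of $\Gamma_0$ with at least $2q$ fewer vertices.

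The next lemma is proved in the appendix.

**Lemma 3** *One can find in polynomial time a proper edge colouring of $\Gamma$ with colours $1,2,3$ that has the following property. Let $J_1,\dots,J_k\subseteq\{1,2,3\}$. If two vertices are joined, for each $h$, by a path using only colours in $J_h$, then they are joined by a path using only colours in $\bigcap_hJ_h$.*

Let $X\subsetneq\mathcal I$ with $m=|\mathcal M(X)|\ge3$, and choose distinct $O_1,O_2,O_3\in\mathcal M(X)$. For each $O\in\mathcal M(X)$, let $Y_O$ and $Z_O$ be proper subsets of $\mathcal I$ containing $O$, to be specified later. An *$O$-link* is a path of three edges with two new *inner* vertices. Its two *outer* edges are labelled $Y_O$, and its *middle* edge is labelled $Z_O$. We build a labelled graph $H$ as follows.

1. For each vertex $w$ of $\Gamma$, create *core* vertices $w^0,w^1$, joined by a *rung* labelled $X$.
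2. For each edge $vw$ of colour $j$, join $v^0$ to $w^0$, and $v^1$ to $w^1$, by $O_j$-links.
3. For each $w$ and each $O\in\mathcal M(X)$ not used at $w$ in step 2, join $w^0$ to $w^1$ by an $O$-link.

The graph $H$ is connected. Each core vertex is an end of exactly one $O$-link for each $O\in\mathcal M(X)$. The number of links is therefore $\ell=m|V(\Gamma)|\le6mq$.

For $P\subseteq\mathcal I$, let $H_P$ be the spanning subgraph formed by the edges whose labels contain $P$. For an edge $vw$ of $\Gamma$, the two links from step 2 and the rungs at $v$ and $w$ form a cycle $W_{vw}$ on eight vertices.

**Lemma 4** *Let $U$ be a vertex cover of $\Gamma$, and let $F_U$ consist of all link edges and the rungs at vertices of $U$. For every $P\in\mathcal O$, the set $F_U\cap H_P$ spans every edge of $H_P$.*

*Proof* We need only consider the rung at a vertex $w\notin U$, with $P\subseteq X$. Choose $O\in\mathcal M(X)$ containing $P$. If an $O$-link joins $w^0$ and $w^1$, it spans the rung. Otherwise $O=O_j$ for an edge $vw$ of colour $j$. Then $v\in U$, and the rest of $W_{vw}$ spans the rung. □

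Each of our reductions will establish the following, with $\kappa=3\ell$ or $\kappa=0$.

> **(R)** The optimal value is $\kappa+\tau(\Gamma)$, and any solution of value $\kappa+k$ yields, in polynomial time, a vertex cover of $\Gamma$ of size at most $k$.

This implies APX-hardness. Indeed, the optimal value is at most $18mq+2q+\tau(\Gamma_0)\le(54m+7)\tau(\Gamma_0)$. A solution within a factor $1+\varepsilon$ therefore gives a vertex cover of $\Gamma_0$ within a factor $1+(54m+7)\varepsilon$.

### 5.3 Proof of hardness in Theorem 4

By Lemma 2 we may assume $\mathcal O=\mathcal O^*$. Choose $X\subsetneq\mathcal I$ with $|\mathcal M(X)|\ge3$, and let $O\in\mathcal M(X)$.

The union of $O$ with another element of $\mathcal M(X)$ contains a successor of $O$. This successor lies in $X$ and strictly contains $O$, so it is not a member. Since $\mathcal O$ is saturated, $O$ has a second successor. Let $Y_O$ and $Z_O$ be two distinct successors of $O$. They are incomparable, and so they are proper subsets of $\mathcal I$. Their minimality gives
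$$P\in\mathcal O,\ \ P\subseteq Y_O\cap Z_O\quad\Longrightarrow\quad P\subseteq O.\tag{3}$$

Take $\mathcal S=V(H)$. Let $A(e)$ be the label of $e$ if $e$ is an edge of $H$, and let $A(e)=\emptyset$ otherwise. Then $E_P$ is the edge set of $H_P$ for every nonempty $P$. By Lemma 4 and the connectedness of $H$, each vertex cover $U$ gives an $\mathcal O$-generator $F_U$ of size $3\ell+|U|$.

Conversely, let $F$ be an $\mathcal O$-generator, and let $a$ be an inner vertex of an $O$-link. Write $Y_O=O\cup P$ and $Z_O=O\cup Q$, where $P,Q\in\mathcal O$ are not contained in $O$. By (3), $P\not\subseteq Z_O$ and $Q\not\subseteq Y_O$. So the outer edge at $a$ is the only edge of $E_P$ at $a$, and the middle edge is the only edge of $E_Q$ at $a$. Both must belong to $F$. Thus $F$ contains all $3\ell$ link edges.

Now let $vw$ have colour $j$. Any edge of $H_{O_j}$ that meets $W_{vw}$ without belonging to it is an outer edge of an $O$-link with $O\ne O_j$. Since $O_j\not\subseteq O$, (3) shows that the middle edge of that link is not in $H_{O_j}$. The component of $H_{O_j}$ containing $W_{vw}$ therefore consists of this cycle and some pendant edges. Deleting both rungs would separate $w^0$ from $w^1$, so $F$ contains one of them.

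Hence the vertices whose rungs lie in $F$ form a vertex cover of $\Gamma$ of size at most $|F|-3\ell$. This proves (R), and with it Theorem 4. □

**Remark 1** For any fixed family, adding pairs as long as they raise $\rho$ gives a generator of size at most $\rho(\mathcal T)\le\omega(\mathcal O)\gamma(\mathcal O)$. So the hard cases still admit a constant factor approximation.

## 6 Minimum generators for standard instances

Theorem 3 and Lemma 2 apply in particular to standard instances. The instances of Section 5.3 need not be standard, because agreement on a source need not be transitive there. We now realize $H$ by scenario vectors, using one of two labellings.

- *Plain labels:* $Y_O=Z_O=O$.
- *Marked labels:* $Y_O=O\cup\{y_O\}$ and $Z_O=O\cup\{z_O\}$, where $y_O\notin X$ and $z_O\notin O\cup\{y_O\}$.

In both cases no label equals $\mathcal I$, and $Y_O\cap Z_O=Y_O\cap X=O$. Take $\mathcal S=V(H)$, and let $\theta^s_i$ be the index of the component of $H_{\{i\}}$ containing $s$. The following lemma, proved in the appendix, shows that these vectors have no unintended agreements.

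**Lemma 5** *With plain or marked labels, and for every $P\subseteq\mathcal I$, the vectors $\theta^s$ and $\theta^{s'}$ agree on $P$ if and only if $s$ and $s'$ lie in the same component of $H_P$.*

Taking $P=\mathcal I$ shows that the vectors are distinct, so they define a standard instance. By Lemmas 4 and 5, $F_U$ is an $\mathcal O$-generator for every vertex cover $U$ of $\Gamma$.

A generator may now use pairs that are not edges of $H$, so we need a new lower bound. Call a pair *crossing* if, for some edge $vw$ of $\Gamma$, it has one end on each of the two links of $W_{vw}$. No link edge is crossing.

**Lemma 6** *An $\mathcal O$-generator with $k$ crossing pairs yields a vertex cover of $\Gamma$ of size at most $k$.*

*Proof* Let $vw$ have colour $j$. For $O\in\mathcal M(X)\setminus\{O_j\}$ we have $O_j\not\subseteq Y_O$, because $Y_O\cap X=O$. Hence $W_{vw}$ is a component of $H_{O_j}$. By Lemma 5, the generator induces a connected graph on its vertices, and so contains a pair joining its two links.

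Two distinct cycles of this kind are either disjoint or share just the two ends of one rung. For each crossing pair in the generator, select $w$ if the pair is the rung at $w$. Otherwise the pair lies within a unique $W_{vw}$, and we select either end of $vw$. The selected vertices cover $\Gamma$. □

**Theorem 5** *Fix $\mathcal I$ and $\mathcal O$. If $\omega(\mathcal O)\le2$, an $\mathcal O$-generator of minimum nonnegative cost can be found in polynomial time. Otherwise this problem is APX-hard, even for standard instances with costs in $\{0,1\}$.*

*Proof* The first assertion is part of Theorem 3. For the second, choose $X\subsetneq\mathcal I$ with $|\mathcal M(X)|\ge3$ and use plain labels. Give link edges cost 0 and all other pairs cost 1. Then $F_U$ costs $|U|$, and Lemma 6 gives (R) with $\kappa=0$. □

For the cardinality problem, marked labels take the place of zero costs.

**Proposition 1** *Let $X\subsetneq\mathcal I$ with $|\mathcal M(X)|\ge3$. Suppose that for each $O\in\mathcal M(X)$ there are $P,Q\in\mathcal O$ with*
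$$P\setminus O=\{y_O\},\qquad Q\setminus O=\{z_O\},\qquad y_O\notin X,\qquad z_O\ne y_O.$$
*Then $\mathrm{MinGen}(\mathcal O)$ is APX-hard on standard instances.*

*Proof* Use marked labels, and let $F$ be an $\mathcal O$-generator. The middle edge of an $O$-link is a component of $H_Q$, because $z_O\notin Y_O$. By Lemma 5, $F$ contains all $\ell$ middle edges.

For a core vertex $u$, let $S_u$ consist of $u$ and its neighbours along outer edges. These sets partition $\mathcal S$. Let $a\in S_u$ be an inner vertex of an $O$-link, and let $P$ be the member associated with $O$. The component of $H_P$ containing $a$ also contains $u$.

This component lies within $S_u$. Indeed, the label of a rung does not contain $y_O$. If an outer label $Y_{O'}$ contains $y_O$, then $y_O=y_{O'}$, and so the adjacent middle label does not contain it.

By Lemma 5, $F$ joins $a$ to $u$ within $S_u$. Consequently $F$ has at least $\sum_u(|S_u|-1)=2\ell$ pairs that lie within the sets $S_u$. Middle edges and crossing pairs do not lie within any $S_u$, and middle edges are not crossing. So $F$ has at most $|F|-3\ell$ crossing pairs. Lemma 6 and the generators $F_U$ give (R) with $\kappa=3\ell$. □

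Resource limits usually give families that are closed under taking subsets. For these we can list the tractable cases. We write $K_3$ for the triangle, $2K_2$ for two disjoint edges, and $P_4$ for the path on four vertices.

**Theorem 6** *Let $\mathcal O$ be closed under taking subsets and contain every singleton. On standard instances, $\mathrm{MinGen}(\mathcal O)$ is solvable in polynomial time in the following cases, and is APX-hard in all others:*

1. *$\mathcal O=2^{\mathcal I}$ or $\mathcal O=2^{\mathcal I}\setminus\{\mathcal I\}$;*
2. *$\mathcal O=2^{I_1}\cup2^{I_2}$, where $I_1\cup I_2=\mathcal I$;*
3. *$\mathcal O$ is the family of stable sets of a graph on $\mathcal I$ isomorphic to $K_3$, $2K_2$ or $P_4$.*

*Proof* If $\omega(\mathcal O)\ge3$, choose $X\subsetneq\mathcal I$ with $|\mathcal M(X)|\ge3$. Proposition 1 applies with any $y_O\in\mathcal I\setminus X$ and $z_O\in X\setminus O$, taking $P$ and $Q$ to be singletons. By Theorem 3, it remains to show that the listed families are exactly those of width at most two.

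The bound on the width is immediate in cases 1 and 2. In case 3 it holds because a graph on at most three vertices, other than $K_3$, has at most two maximal stable sets.

Conversely, suppose that $\omega(\mathcal O)\le2$ and that case 1 does not hold. Then there are minimal non-members, and each of them, say $N$, is a proper subset of $\mathcal I$. Since $|\mathcal M(N)|=|N|\ge2$, we have $|N|=2$. So $\mathcal O$ is the family of stable sets of a graph $K$ with at least one edge.

The graphs $K_3$, $2K_2$ and $P_4$ have 3, 4 and 3 maximal stable sets, respectively. If one of them is an induced subgraph of $K$, it must therefore be all of $K$, and case 3 holds.

Otherwise exactly one component of $K$ has an edge, since there is no induced $2K_2$. This component has no induced odd cycle, so it is bipartite. It is complete bipartite, because a shortest path between nonadjacent vertices on opposite sides would contain an induced $P_4$. Taking $I_1$ and $I_2$ to be the complements in $\mathcal I$ of its two sides gives case 2. □

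**Corollary 1** *Suppose that the observable sets are those containing at most $k$ of the $\mu$ sources, where $1\le k\le\mu$, and consider standard instances.*

1. *If $k\ge\mu-1$, the minimal generators are the bases of a matroid.*
2. *If $(\mu,k)=(3,1)$, the matroid property can fail, but a minimum generator can be found in polynomial time.*
3. *In every other case, finding a minimum generator is APX-hard.*

*Proof* The width is one for $k\ge\mu-1$, and $\binom{\mu-1}{k}\geq\mu-1$ otherwise. Apply Theorems 2 and 3 and the first paragraph of the proof of Theorem 6. □

In particular, the problem is hard with four sources of which only one may be observed. This family has five members, so an algorithm polynomial in $n$ and $|\mathcal O|$, such as that of [5], cannot be exact for all families unless P = NP.

## 7 Conclusions

The matroid theorem for non-anticipativity constraints extends to restricted observation exactly when the observable sets, together with $\mathcal I$, are closed under union. Efficient minimization extends further. For arbitrary differentiator sets and a fixed family, it is possible precisely when the saturation has width at most two, assuming P ≠ NP.

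For standard instances we have classified the minimum cost problem for all families. We have classified the minimum cardinality problem for families that are closed under subsets and contain all singletons. For the remaining families, Theorem 4 gives a sufficient condition for tractability and Proposition 1 gives one for hardness. A complete classification of the cardinality problem on standard instances remains open.

## Appendix

*Proof of Lemma 3* At each vertex of $\Gamma_0$, give the incident edges of $\Gamma$ distinct colours. Complete each path of five edges as $a,b,a,c,a$ if both end edges have colour $a$, and as $a,c,a,c,b$ if they have different colours $a$ and $b$. Here $\{a,b,c\}=\{1,2,3\}$. The colouring is proper, and each of these paths uses all three colours.

A path of $\Gamma$ using at most two colours therefore contains at most one vertex of $\Gamma_0$. Every cycle of $\Gamma$ contains at least three. So the union of two such paths has no cycle, and two such paths with the same ends coincide. The paths given for the sets $J_h\ne\{1,2,3\}$ are thus all the same path, and it uses only colours in $\bigcap_hJ_h$. If every $J_h$ equals $\{1,2,3\}$, there is nothing to prove. □

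*Proof of Lemma 5* Vertices in the same component of $H_P$ clearly agree on $P$. For the converse, let $s\ne s'$ agree on $P$. We may assume $P\ne\emptyset$, since $H$ is connected.

A path between distinct core vertices consists of rungs and whole links, and a whole $O$-link lies in $H_{\{i\}}$ only if $i\in O$. It follows that
$$\text{for } i\notin X,\text{ no two distinct core vertices are connected in } H_{\{i\}}.\tag{4}$$

Suppose first that one of the two vertices, say $s$, is an inner vertex of an $O$-link with $P\not\subseteq Y_O$. For $i\in P\setminus Y_O$, neither outer edge of this link is in $H_{\{i\}}$. Hence $s'$ is the other inner vertex of the link.

Assume that some $i'\in P$ is not in $Z_O$. Then the $s$-$s'$-path in $H_{\{i'\}}$ uses both outer edges and a path between the two core ends of the link. This forces $i'\in Y_O\setminus Z_O$, so $i'=y_O\notin X$, contradicting (4). Therefore $P\subseteq Z_O$, and the middle edge joins $s$ and $s'$ in $H_P$.

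In the remaining case, each of $s$ and $s'$ is a core vertex or is joined to one by an outer edge of $H_P$. We may therefore assume that they are distinct core vertices, belonging to vertices $v$ and $w$ of $\Gamma$, possibly with $v=w$. By (4), $P\subseteq X$.

For each $i\in P$, an $s$-$s'$-path in $H_{\{i\}}$ projects to a $v$-$w$-walk in $\Gamma$ that uses only colours in $J_i=\{j:i\in O_j\}$. By Lemma 3, some $v$-$w$-path uses only colours $j$ with $P\subseteq O_j$. The links over this path lie in $H_P$, and so do all rungs. Together they connect $s$ and $s'$. □
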